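# Simultaneous Placement, Gate Sizing and Wire Sizing by Convex Programming: Optimal Approximation Ratios for Point-to-Point Wiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gate and wire sizing is a geometric program once the wire lengths are known. We study the problem in which the gates can also move. Delay follows the Elmore model, sizes are continuous, and positions range over a given polytope, so overlaps are excluded only as far as linear constraints exclude them. If wires have neither fringing capacitance nor width bounds, we show that a change of variables makes the joint problem convex, for arbitrary routing trees. For general wires, we determine the best possible approximation ratio for the maximum delay when every connection is a separate wire of uniform width. Let the size of each gate vary by a factor of at most $K$. Let $m\in\{0,1,2\}$ count how many of the two quantities, capacitance and resistance per unit length, are bounded away from zero. One convex program gives ratio $(1+\varepsilon)K^{m/(m+1)}$ in polynomial time. For every wire technology with $m\geq1$ and every rational $K>1$, any constant ratio below $K^{m/(m+1)}$ is NP-hard to achieve.

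**Keywords:** VLSI design, timing-driven placement, gate sizing, wire sizing, convex programming, hardness of approximation

## 1. Introduction

Continuous sizing is one of the few steps of circuit design that can be carried out optimally. Fishburn and Dunlop [10] observed that transistor sizing under the Elmore delay model [9] is a geometric program, and Sapatnekar et al. [16] solved it by convex programming. Chen, Chu and Wong [2] sized gates and wires together by Lagrangian relaxation. Chu and Wong [6] identified the resulting subproblems as unary geometric programs and proved that a greedy algorithm converges linearly on them. Further models and algorithms appear in [1,8,15].

These sizing algorithms take the wire lengths as data. The lengths come from placement, and timing-driven placement [14] in turn takes the sizes as data. Alternating the two steps can fail badly. Put a driver of resistance 1 at position 0 and an output at position 1. Between them, at position $t$, put a gate of size $x\in[1,K]$ with resistance $2/x$ and input capacitance $x/K^2$. Give the wires capacitance 1 per unit length, and neglect wire resistance and the output load. The delay is
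$$t+\frac{x}{K^2}+\frac{2(1-t)}{x}.$$
Neither moving nor resizing improves $(t,x)=(1,1)$, where the delay exceeds 1. Yet $(0,K)$ has delay $3/K$.

Several authors have therefore treated placement and sizing together. Chuang and Hajj [7] combined resizing with relocation, and Chen, Hsieh and Pedram [3] applied generalized geometric programming to critical paths. These methods do not guarantee a global optimum. The closest exact results concern a single wire. Fishburn and Schevon [11] found its optimal taper. Chu and Wong optimized buffer positions together with wire widths, by quadratic programming for given sets of widths [4], and in closed form for unrestricted widths without fringing capacitance [5]. For general circuits, we know of no earlier approximation guarantee for the joint continuous problem, and of no hardness result.

We show that the difficulty of the problem is governed by the following property of the wires.

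**Definition 1.** A *technology* consists of rational numbers $\varphi\geq0$ and $0\leq W_L\leq W_U$, where $W_U>0$ and $W_U=\infty$ is allowed. A width $w$ is *admissible* if $0<w<\infty$ and $W_L\leq w\leq W_U$. In suitable units, a wire of length $\ell$ and width $w$ has resistance $\ell/w$ and capacitance $(w+\varphi)\ell$. Put
$$c_0=W_L+\varphi,\qquad r_0=1/W_U .$$
The technology has a *capacitance floor* if $c_0>0$ and a *resistance floor* if $r_0>0$. The number of floors is denoted by $m$.

**Definition 2.** In the *placement and sizing problem*, we are given a combinational circuit, a tree topology for each net, bounds $L_i\leq x_i\leq U_i$ on the gate sizes, and a polytope of allowed positions. A *design* is a choice of positions, gate sizes and admissible wire widths. The goal is to minimize the maximum Elmore delay. The *size range* is $K=\max_i U_i/L_i$. The circuit is *point-to-point* if each input pin is joined to its driving gate by a single wire segment of its own.

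A point-to-point circuit may have arbitrary fanout. Throughout the paper, let
$$\rho=K^{m/(m+1)}.$$
For point-to-point circuits, we prove that $\rho$ is the exact threshold of approximability unless P = NP.

| Floors | Ratio in polynomial time | NP-hard ratio ($K>1$) |
|---|---|---|
| none | $1+\varepsilon$ | none |
| one | $(1+\varepsilon)K^{1/2}$ | $K^{1/2}-\varepsilon$ |
| two | $(1+\varepsilon)K^{2/3}$ | $K^{2/3}-\varepsilon$ |

The runtimes are polynomial in the input length and $\log(1/\varepsilon)$. The first row holds for arbitrary routing trees and extends to gate area and power. Thus free wire sizing removes the trap in the example above. Fringing capacitance, which helps the greedy algorithm of [6] to converge, is by itself enough to make the joint problem NP-hard.

Section 2 gives the delay model and the change of variables. Section 3 presents the approximation algorithm and extends it to routing trees of bounded size, at the cost of a constant factor. Section 4 proves the matching lower bound, using a theorem of Guruswami and Lee [13] on hypergraph coloring.

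## 2. Reduction to a convex program

We fix the delay model in section 2.1. In section 2.2, we solve the problem for wires without floors.

### 2.1. Delay model

We use the gate and wire models of [6], with the lengths made explicit. A circuit is an acyclic network of gates with at least one net. Gate $i$ has size $x_i\in[L_i,U_i]$. Its output resistance and the capacitance of each of its input pins are
$$R_i=\widehat r_i/x_i,\qquad C_i=\widehat c_ix_i+f_i,$$
where $\widehat r_i,\widehat c_i,L_i>0$ and $f_i\geq0$. Input drivers and output loads are treated as gates without inputs and without outputs, respectively. All data are rational.

The net of gate $i$ is a tree of wire segments rooted at $i$. Its leaves are the pins that $i$ drives, and its other non-root nodes are called *junctions*. Every gate and junction $u$ has a position $p_u\in\mathbb R^2$, and a pin has the position of its gate. The vector $\boldsymbol p$ of all positions must lie in a given nonempty bounded polytope $\Omega$. The inequalities of $\Omega$ can, for example, fix pads or confine gates to rectangles. A segment $e$ from $u$ to $v$ has length
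$$\ell_e=\|p_u-p_v\|_1,$$
which is a nonnegative convex function of $\boldsymbol p$.

Each segment is a $\pi$-type RC circuit. Let $B_e$ be the total wire and pin capacitance of the net below segment $e$. The delay of $e$ is
$$d_e=\frac{\ell_e}{w_e}\left(\frac{(w_e+\varphi)\ell_e}{2}+B_e\right)
=\frac{\ell_e^2}{2}+\frac{B_e\ell_e}{w_e}+\frac{\varphi\ell_e^2}{2w_e}. \tag{1}$$
The delay of gate $i$ is $R_iT_i$, where $T_i$ is the total wire and pin capacitance of its net. A load has $T_i=0$. The *maximum delay* $D$ is the largest sum of gate and segment delays along a signal path. We write $D^*$ for its infimum over all designs.

The *gate area* is $A=\sum_i\alpha_ix_i$ and the *power* is $P=\sum_i\pi_iT_i$, for given coefficients $\alpha_i,\pi_i\geq0$.

### 2.2. Wires without floors

In this subsection $\varphi=W_L=0$ and $W_U=\infty$. Given positive targets $D_0,A_0,P_0$, we minimize
$$F=\max\{D/D_0,\;A/A_0,\;P/P_0\}.$$
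A design meets all three targets exactly when $F\leq1$. Taking all $\alpha_i$ and $\pi_i$ to be zero gives pure delay minimization.

The usual substitution $z_i=\ln x_i$ is not enough, because terms such as $\ell\,\mathrm e^{-z}$ are not convex. We also replace each width by a variable that measures the factor by which the segment increases the capacitance below it:
$$s_e=\ln\frac{B_e+w_e\ell_e}{B_e}. \tag{2}$$
For $\ell\geq0$ and $s>0$, define
$$\omega(\ell,s)=\frac{\ell^2}{2}+\frac{\ell^2}{\mathrm e^s-1}=\frac{\ell^2}{2\tanh(s/2)}.$$

**Lemma 1.** If all lengths are positive, then
$$d_e=\omega(\ell_e,s_e),\qquad
T_i=\sum_{j}\bigl(\widehat c_j\mathrm e^{z_j}+f_j\bigr)\exp\Bigl(\sum_{e\in[i,j]}s_e\Bigr). \tag{3}$$
Here $j$ runs over the pins driven by $i$, and $[i,j]$ is the path from $i$ to pin $j$.

*Proof.* By (2), $w_e=B_e(\mathrm e^{s_e}-1)/\ell_e$. Substituting this into (1) gives the first formula. For the second, move from the leaves to the root. Capacitances add at each node, and crossing segment $e$ multiplies the capacitance by $\mathrm e^{s_e}$. □

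Let $\widetilde F(\boldsymbol p,\boldsymbol z,\boldsymbol s)$ be the value of $F$ computed from (3). It is defined whenever $\boldsymbol p\in\Omega$, $\ln L_i\leq z_i\leq\ln U_i$ and $s_e>0$, even if some lengths vanish.

**Lemma 2.** The function $\widetilde F$ is convex, and $\inf\widetilde F=\inf F$. Every point of its domain yields a design with $F\leq\widetilde F$.

*Proof.* On $\ell\geq0$, $t>0$, the function $\ell^2/t$ is convex, nondecreasing in $\ell$ and nonincreasing in $t$. The length $\ell_e$ is convex in $\boldsymbol p$, and $\tanh(s/2)$ is positive and concave for $s>0$. Hence $\omega(\ell_e,s_e)$ is convex in $(\boldsymbol p,s_e)$.

By (3), each of $T_i$, $R_iT_i$, $A$ and $P$ is a nonnegative combination of exponentials of linear functions of $(\boldsymbol z,\boldsymbol s)$. So all of them are convex. Sums and maxima preserve convexity, and therefore $\widetilde F$ is convex.

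Given a point of the domain, put $x_i=\mathrm e^{z_i}$ and process each net from the leaves upward. If $\ell_e>0$, set $w_e=B_e(\mathrm e^{s_e}-1)/\ell_e$. If $\ell_e=0$, choose any width. Such a segment has zero delay and zero capacitance, so it acts in the formula for $T_i$ as though $s_e$ were zero. This can only lower $T_i$. Thus $F\leq\widetilde F$.

Conversely, given a design, define $s_e$ by (2) when $\ell_e>0$, and let $s_e\downarrow0$ otherwise. Then $\widetilde F$ tends to $F$. □

**Lemma 3.** For $0<\varepsilon<1$, a point with $\widetilde F\leq(1+\varepsilon)\inf\widetilde F$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$.

Lemma 3 is proved in the appendix. Together with lemma 2, it gives our first theorem.

**Theorem 1.** Suppose the technology has no floor. For any circuit and any routing trees, a design with $F\leq(1+\varepsilon)\inf F$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$. Moreover, every locally optimal design with positive segment lengths is globally optimal.

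*Proof.* Only the last statement remains. Near a design with positive lengths, the map $(\boldsymbol p,\boldsymbol x,\boldsymbol w)\mapsto(\boldsymbol p,\boldsymbol z,\boldsymbol s)$ is a homeomorphism that carries $F$ to $\widetilde F$. A local minimum of a convex function is global. □

Suppose the relative order of the gates is prescribed. The condition that gate $i$, whose width is proportional to $x_i$, lies entirely to the left of gate $j$ is then convex in $(\boldsymbol p,\boldsymbol z)$. So the problem remains convex under non-overlap constraints of this kind.

## 3. Approximation algorithm for general wires

We now allow any technology and minimize $D$. The algorithm for point-to-point circuits is stated in section 3.1 and analyzed in section 3.2. Nets with shared wires are treated in section 3.3.

### 3.1. The algorithm

A capacitance floor creates a term proportional to $R_i\ell_e$ that no choice of width removes. A resistance floor likewise creates a term proportional to $C_j\ell_e$. We make these terms convex by replacing $R_i$ and $C_j$ with their largest possible values. To limit the loss, we first narrow the size ranges:
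$$L_i'=\begin{cases}\max\{L_i,U_i/\rho\}&\text{if }c_0>0,\\ L_i&\text{otherwise,}\end{cases}
\qquad
U_i'=\begin{cases}\min\{U_i,\rho L_i\}&\text{if }r_0>0,\\ U_i&\text{otherwise.}\end{cases}$$
We have $L_i'\leq U_i'$. This is clear for $m\leq1$, and for $m=2$ it follows from $K\leq\rho^2$. Define the constants
$$\overline R_i=\widehat r_i/L_i',\qquad \overline C_j=\widehat c_jU_j'+f_j.$$

Each segment $e$, running from gate $i$ to a pin of gate $j$, receives two positive variables. The variable $s_e$ plays the same role as in section 2.2. The variable $a_e$ is a wire area that controls the fringing term of (1). Put
$$g_e=\max\bigl\{R_iC_j\mathrm e^{s_e},\;R_iC_j+\overline R_ia_e,\;R_iC_j+\overline R_iW_L\ell_e\bigr\}+\overline R_i\varphi\ell_e,$$
$$h_e=\max\Bigl\{\omega(\ell_e,s_e),\;\frac{\ell_e^2}{2}+r_0\overline C_j\ell_e\Bigr\}
+\frac{\varphi}{2}\max\Bigl\{\frac{\ell_e^3}{a_e},\;r_0\ell_e^2\Bigr\}.$$
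Let $\widetilde D(\boldsymbol p,\boldsymbol z,\boldsymbol s,\boldsymbol a)$ be the maximum path delay when segment $e$ has delay $h_e$ and gate $i$ has delay $\sum g_e$, summed over the segments of its net.

The function $\ell^3/a$ is nondecreasing in $\ell$ on $\ell\geq0$, $a>0$. It is also convex there, since its Hessian has nonnegative diagonal and determinant $3\ell^4/a^4$. The other terms are convex as in lemma 2. Hence $\widetilde D$ is convex.

**Algorithm for placement and sizing.**

S1. Compute the narrowed ranges $[L_i',U_i']$.

S2. Minimize $\widetilde D$ within a factor $1+\varepsilon$, subject to $\boldsymbol p\in\Omega$, $\ln L_i'\leq z_i\leq\ln U_i'$ and $s_e,a_e>0$.

S3. Return the positions $\boldsymbol p$, the sizes $x_i=\mathrm e^{z_i}$ and the widths
$$w_e=\min\Bigl\{W_U,\;\max\Bigl\{W_L,\;\frac{a_e}{\ell_e},\;\frac{C_j(\mathrm e^{s_e}-1)}{\ell_e}\Bigr\}\Bigr\}.$$
A segment of length zero gets any admissible width.

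### 3.2. Approximation ratio of the algorithm

The next two lemmas compare $\widetilde D$ with the true delay in the two directions.

**Lemma 4.** The design returned in step S3 satisfies $D\leq\widetilde D$.

*Proof.* Fix a segment from $i$ to $j$ and drop the subscript $e$. The segment contributes $R_i(C_j+w\ell+\varphi\ell)$ to the delay of gate $i$. It suffices to show that this is at most $g$, and that $d\leq h$. Both claims are clear if $\ell=0$.

If $\ell>0$, step S3 gives
$$w\ell\leq\max\{W_L\ell,\;a,\;C_j(\mathrm e^s-1)\}.$$
Since $R_i\leq\overline R_i$, the first claim follows. Step S3 also gives
$$\frac1w\leq\max\Bigl\{r_0,\frac{\ell}{C_j(\mathrm e^s-1)}\Bigr\},\qquad
\frac1w\leq\max\Bigl\{r_0,\frac{\ell}{a}\Bigr\}.$$
In (1) we have $B=C_j\leq\overline C_j$. Apply the first bound to $C_j\ell/w$ and the second to $\varphi\ell^2/(2w)$. This gives $d\leq h$. □

**Lemma 5.** The infimum in step S2 is at most $\rho D^*$.

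*Proof.* Take any design $(\boldsymbol p,\boldsymbol x^\circ,\boldsymbol w^\circ)$, with resistances $R_i^\circ$ and pin capacitances $C_j^\circ$. Keep its positions, and let $x_i$ be the point of $[L_i',U_i']$ nearest to $x_i^\circ$.

A size increases only if $c_0>0$, and decreases only if $r_0>0$. In either case it changes by a factor of at most $K/\rho$. Since $(K/\rho)^m=\rho$, we obtain
$$R_iC_j\leq\rho R_i^\circ C_j^\circ,\qquad R_i\leq\rho R_i^\circ,\qquad C_j\leq\rho C_j^\circ. \tag{4}$$
The inequalities $L_i'\geq U_i/\rho$ and $U_j'\leq\rho L_j$ give, respectively,
$$\overline R_i\leq\rho R_i^\circ\ \text{ if }c_0>0,\qquad
\overline C_j\leq\rho C_j^\circ\ \text{ if }r_0>0. \tag{5}$$

Consider a segment with $\ell>0$, and choose $s=\ln(1+w^\circ\ell/C_j)$. By (4),
$$R_iC_j\mathrm e^s=R_iC_j+R_iw^\circ\ell\leq\rho R_i^\circ(C_j^\circ+w^\circ\ell). \tag{6}$$
Also $\omega(\ell,s)=\ell^2/2+C_j\ell/w^\circ$ and $r_0\leq1/w^\circ$. So by (4) and (5), the first maximum in $h$ is at most
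$$\rho\Bigl(\frac{\ell^2}{2}+\frac{C_j^\circ\ell}{w^\circ}\Bigr).$$
It remains to choose $a$.

*Case 1: $c_0>0$.* Take $a=w^\circ\ell\geq W_L\ell$. By (4), (5) and (6),
$$g\leq\rho R_i^\circ(C_j^\circ+w^\circ\ell+\varphi\ell).$$
The second summand of $h$ equals $\varphi\ell^2/(2w^\circ)$, which is the fringing term of (1).

*Case 2: $c_0=0$.* Then $W_L=\varphi=0$, so the second summand of $h$ vanishes. Let $a\downarrow0$. Then $g$ tends to $R_iC_j\mathrm e^s$, which is bounded by (6).

For a segment with $\ell=0$, let $s,a\downarrow0$. Then $h=0$ and $g$ tends to $R_iC_j\leq\rho R_i^\circ C_j^\circ$.

In the limit, every gate and segment delay used in $\widetilde D$ is at most $\rho$ times the corresponding delay of the given design. The same holds for every path. As the design was arbitrary, the lemma follows. □

**Lemma 6.** For $0<\varepsilon<1$, step S2 takes time polynomial in the input length and $\log(1/\varepsilon)$.

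The proof is in the appendix. Lemmas 4, 5 and 6 yield the following theorem.

**Theorem 2.** For every technology and every point-to-point circuit, the algorithm returns a design with
$$D\leq(1+\varepsilon)K^{m/(m+1)}D^*$$
in time polynomial in the input length and $\log(1/\varepsilon)$.

Placement tools often model a whole net as one wire, loaded by all its pins, whose length is the half perimeter of its bounding box. Theorem 2 holds in that model for nets of any size. The half perimeter is convex in $\boldsymbol p$, and the proofs are unchanged if $C_j$ and $\overline C_j$ are replaced by their sums over the pins.

### 3.3. Nets with shared wires

We say that the junctions are *free* if $\Omega$ only requires each of them to lie in a fixed rectangle that contains all allowed gate positions.

**Theorem 3.** Suppose the junctions are free, every net has at most $q$ leaves, and every root-to-leaf path has at most $q$ segments. Then a design with $D\leq(1+\varepsilon)q\rho D^*$ can be found in polynomial time.

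*Proof.* Replace each net by direct connections and apply theorem 2. The result can be realized in the original trees with the same delay, by placing every junction at the root of its net. It remains to turn any design of the original circuit into a point-to-point design with at most $q$ times the delay.

For each pin $j$, consider the segments of positive length on its path. Let $b_e=w_e\ell_e$ be their areas, and put $\ell=\sum\ell_e$ and $b=\sum b_e$. If there are no such segments, connect the pin by a wire of length zero. Otherwise use a wire of length $\ell$ and width $b/\ell$. This width is an average of admissible widths, so it is admissible.

The new wire has the same capacitance as the old path. Hence each gate delay grows by a factor of at most $q$. The Cauchy–Schwarz and Hölder inequalities give
$$\ell^2\leq q\sum\ell_e^2,\qquad
\frac{\ell^2}{b}\leq\sum\frac{\ell_e^2}{b_e},\qquad
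\frac{\ell^3}{b}\leq q\sum\frac{\ell_e^3}{b_e}.$$
The new wire has delay $\ell^2/2+C_j\ell^2/b+\varphi\ell^3/(2b)$. Since $B_e\geq C_j$ along the path, this is at most $q\sum d_e$. Finally, shorten the wire to the distance between its ends, keeping its width. No delay increases. □

## 4. Optimality of the approximation ratio

Fix a technology with $m\geq1$ and a rational $K>1$. In section 4.1, we encode a hypergraph as a point-to-point circuit. In section 4.2, we show that its optimal delay has a gap arbitrarily close to $\rho$.

We use the following consequence of the main theorem of Guruswami and Lee [13].

**Coloring theorem.** For all fixed integers $Q,k\geq2$, it is NP-hard to distinguish the following two cases for a hypergraph whose edges have $Qk$ vertices each:

- (a) Some $k$-coloring of the vertices uses every color at least $Q-1$ times in every edge.
- (b) Every $k$-coloring of the vertices has a monochromatic edge.

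We take $Q=k^2$, so every edge has $k^3$ vertices. In case (a), each color occurs in each edge at most $Qk-(k-1)(Q-1)\leq k^2+k$ times.

### 4.1. Construction of the circuit

Let $M$ be a large integer. Constants in $O(\cdot)$ depend only on the technology, $K$ and $k$. A *buffer* is a fixed-size gate whose resistance and pin capacitance both equal $M^{-4}$. Two gates will have fixed positions, and all others may be placed anywhere in the unit square.

*Stations.* For each vertex $v$, create fixed-size loads $S_{v,0},\ldots,S_{v,k}$, called stations. All the $S_{v,0}$ are the same gate, fixed at $(0,0)$. All the $S_{v,k}$ are the same gate, fixed at $(1,0)$. A long gap between $S_{v,j-1}$ and $S_{v,j}$ will mean that $v$ has color $j$.

*Ports.* A port of a station is a new buffer that is attached to the station as follows.

- If $r_0>0$, stations have pin capacitance $M^4$, and the port drives a pin of the station.
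- If $r_0=0$, stations have pin capacitance $M^{-4}$. A new input driver of resistance $M^4$ drives both the port and the station.

In both cases, a signal path that reaches a station ends there.

*Meters.* A meter between stations $S$ and $S'$ consists of new ports $u,o$ of $S$, new ports $u',o'$ of $S'$, and two new gates $G$ and $H$. Its connections are
$$u\to G,\quad u'\to G,\quad G\to H,\quad H\to o,\quad H\to o'.$$
The gates $G$ and $H$ have sizes $y$ and $x$, with the following parameters.

| Gate | Size | Resistance | Pin capacitance |
|---|---|---|---|
| $G$, if $r_0>0$ | $1\leq y\leq K$ | $KM/y$ | $2kM^2y/r_0$ |
| $G$, if $r_0=0$ | $y=K$ | $KM/y$ | $M^{-4}$ |
| $H$, if $c_0>0$ | $1\leq x\leq K$ | $kKM^2/(c_0x)$ | $Mx$ |
| $H$, if $c_0=0$ | $x=1$ | $M^{-4}$ | $Mx$ |

If the stations are at distance $t$, the delay of the meter will be about $M^2\Psi(t,x,y)$, where
$$\Psi(t,x,y)=[r_0>0]\,kty+\frac{Kx}{y}+[c_0>0]\,\frac{kKt}{x}. \tag{7}$$
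A bracket equals 1 if its condition holds and 0 otherwise. So $\Psi$ has $m+1$ terms.

*Chains.* For each hypergraph edge $E$ and each color $j$, create a chain of $k^3$ new meters. The chain has one meter between $S_{v,j-1}$ and $S_{v,j}$ for every $v\in E$. Port $o$ of each meter drives ports $u$ and $u'$ of the next meter.

All connections are single segments. The circuit is acyclic and has size range $K$, and every gate drives at most three pins. For fixed $k$ and $M$, it is constructed in polynomial time. No signal path visits two different chains.

### 4.2. Delay of the circuit

**Lemma 7.** In case (a),
$$D^*\leq k^3M^2\Bigl(1+\Bigl(1+\frac1k\Bigr)\Bigl(m+\frac{K^2}{k}\Bigr)+O(1/M)\Bigr).$$

*Proof.* If $v$ has color $j$, put $S_{v,0},\ldots,S_{v,j-1}$ at $(0,0)$ and its other stations at $(1,0)$. Put every port, and its attaching driver if there is one, at its station. In each meter, put $G$ and $H$ midway between the two stations, whose distance $t$ is 0 or 1.

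If $r_0>0$, give the wires entering $G$ width $W_U$. Give the wires leaving $H$ width $\max\{W_L,1/M\}$, which is admissible for large $M$. Give all other wires one fixed admissible width. The delays in a meter are then as follows.

- A wire entering $G$ has length $t/2$. Its delay is $M^2kty+O(1)$ if $r_0>0$, and $O(1)$ otherwise.
- The wire from $G$ to $H$ has length zero, and gate $G$ has delay $M^2Kx/y$.
- Gate $H$ drives capacitance $c_0t+O(1/M)$. Its delay is $M^2kKt/x+O(M)$ if $c_0>0$, and $O(1)$ otherwise.
- A wire leaving $H$ has delay $O(M)$.
- Every buffer, attaching driver and remaining wire has delay $O(1)$.

Thus a meter contributes at most $M^2\Psi(t,x,y)+O(M)$ to any path.

If $t=0$, take $x=1$ and $y=K$, so that $\Psi=1$. If $t=1$, take $x$ as large and $y$ as small as allowed, so that $\Psi\leq mk+K^2$. At most $k^2+k$ meters of a chain have $t=1$. The sum of $\Psi$ over a chain is therefore at most $k^3+(k^2+k)(mk+K^2)$, which gives the bound. □

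**Lemma 8.** In case (b), for large $M$,
$$D^*\geq k^3M^2(m+1)\rho\,\bigl(1-O(1/M)\bigr).$$

*Proof.* Consider any design. We may assume $D\leq M^3$, since otherwise the bound holds for large $M$. A wire of length $\ell$ has resistance at least $r_0\ell$ and capacitance at least $c_0\ell$.

Suppose a port is at distance $\delta$ from its station. If $r_0>0$, the wire joining them has delay at least $r_0\delta M^4$. If $r_0=0$, then $c_0>0$, and the attaching driver has delay at least $c_0\delta M^4$. In both cases $\delta=O(1/M)$.

By the triangle inequality, each vertex $v$ has an index $j$ such that $S_{v,j-1}$ and $S_{v,j}$ are at distance at least $1/k$. Give $v$ such a color $j$. By (b), some edge $E$ is monochromatic, say in color $j$. Consider the chain of $(E,j)$. In each of its meters, the distance from $u$ to $u'$ and the distance from $o$ to $o'$ are at least
$$t=(1-\eta)/k,\qquad \eta=O(1/M).$$

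One of the two wires entering $G$ has length at least $t/2$. The two wires leaving $H$ have total length at least $t$. Follow the signal path that enters each $G$ through its longer wire. That wire and the gates $G$ and $H$ contribute at least
$$M^2\Psi(t,x,y)\geq(1-\eta)M^2\Psi(1/k,x,y).$$

The terms of $\Psi(1/k,x,y)$ are:

- $y$, $Kx/y$ and $K/x$, if both floors are present;
- $y$ and $K/y$, if only $r_0>0$;
- $x$ and $K/x$, if only $c_0>0$.

In each case their product is $K^m$. By the inequality of arithmetic and geometric means, their sum is at least $(m+1)K^{m/(m+1)}=(m+1)\rho$. Summing over the $k^3$ meters proves the lemma. □

**Theorem 4.** Fix a technology with $m\geq1$, a rational $K>1$ and $\varepsilon>0$. For point-to-point circuits of size range $K$, it is NP-hard to approximate $D^*$ within a factor $K^{m/(m+1)}-\varepsilon$. This holds even if every gate drives at most three pins.

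*Proof.* Divide the bound of lemma 8 by that of lemma 7. As $M\to\infty$, the quotient tends to
$$\frac{(m+1)\rho}{1+(1+1/k)(m+K^2/k)},$$
and this tends to $\rho$ as $k\to\infty$. Choose the constant $k$, and then the constant $M$, so that the quotient exceeds $\rho-\varepsilon$. An algorithm with ratio $\rho-\varepsilon$ would then distinguish case (a) from case (b). □

The hard circuits satisfy the hypotheses of theorem 3 with $q=3$. So for every fixed $q\geq3$, the exponent of $K$ in that theorem is also optimal unless P = NP.

## 5. Conclusion

We have determined how well placement, gate sizing and wire sizing can be performed together, for the maximum Elmore delay of point-to-point circuits with continuous sizes and linear position constraints. Unless P = NP, the threshold is $1$, $K^{1/2}$ or $K^{2/3}$ according as the wires have zero, one or two floors. One convex program comes within a factor $1+\varepsilon$ of the threshold in every case. Without floors, the joint problem is convex for arbitrary routing trees, with gate area and power included.

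These are worst-case results. The hard circuits contain gates with very different electrical parameters, and we have not tested the algorithm on benchmark circuits. For wires with floors, the best dependence on the size of the routing trees remains open.

## Appendix: Proofs of lemmas 3 and 6

We use the ellipsoid method in the following standard form [12]. Suppose a convex function on a bounded rational polytope has Lipschitz constant $\Lambda$ and can be evaluated to any number of bits in polynomial time. Then a feasible point within additive error $\tau$ of the minimum can be found in time polynomial in the input length, $\log\Lambda$ and $\log(1/\tau)$.

Let $N$ be the input length and $\delta=\varepsilon/10$. Call a positive number *moderate* if the absolute value of its logarithm is polynomially bounded in $N$ and $\log(1/\varepsilon)$. Some gate $i$ drives some gate $j$, and $R_iC_j\geq\widehat r_i\widehat c_jL_j/U_i$. So each of the objectives $\widetilde F$ and $\widetilde D$ has an explicit moderate lower bound $\beta$. We now confine the variables $s_e$ and $a_e$ to bounded intervals.

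*The variables $s_e$.* Move each $s_e$ to the nearest point of $[\delta/N,s_1]$, where $s_1=\lceil\log_2(1+2/\delta)\rceil$. There are at most $N$ segments, so every exponential term grows by a factor of at most $\mathrm e^\delta$. A term $\omega(\ell_e,s_e)$ grows only if $s_e$ is lowered to $s_1$. It then grows by a factor of at most $1+2/(\mathrm e^{s_1}-1)\leq1+\delta$.

*The variables $a_e$.* These occur only in $\widetilde D$. Choose a moderate rational $a_0\leq\delta\beta/(N\max_i\overline R_i)$. Raising every smaller $a_e$ to $a_0$ adds at most $\delta\beta$ to $\widetilde D$. Also $\widetilde D\geq\overline R_ia_e$ for each segment $e$ of net $i$, while the points with all $s_e=a_e=1$ have a moderate upper bound on their value. So we may impose a moderate upper bound on every $a_e$ without loss.

Parametrize the range of each $z_i$ affinely by $[0,1]$. The domain is now the product of $\Omega$ and a rational box. On this domain, the denominators $a_e$ and $\mathrm e^{s_e}-1$ have moderate lower bounds, and all lengths and exponentials have moderate upper bounds. Hence the objective has a moderate Lipschitz constant. It is evaluated by a longest-path computation in an acyclic graph. The ellipsoid method with $\tau=\delta\beta$ therefore finds, in polynomial time, a point within a factor $\mathrm e^{3\delta}$ of the infimum. This proves both lemmas.

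The sizes and widths of the resulting design may be irrational. Round each to an admissible rational number within a factor $\mathrm e^{\delta}$. For fixed positions, every term of $D$, $A$ and $P$ has at most one size or width in its numerator and one in its denominator. So rounding costs a factor of at most $\mathrm e^{2\delta}$, and the total loss is at most $\mathrm e^{5\delta}\leq1+\varepsilon$. □
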